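# Stable Signal Recovery from the Fewest Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct max-pooling operators with $2N-1$ pools that determine every $x\in\mathbb R^N$ up to sign, with condition number polynomial in $N$. No fewer pools suffice for infinitely many $N$, and Gaussian phase retrieval with this many measurements has condition number $4^{N+o(N)}$. With one more pool, rectified max pooling achieves the same stability modulo any group of signed permutations. In this generality, the pool size and the condition number are optimal up to constant factors in their exponents. We also identify the least number of $\ell_1$ or $\ell_\infty$ pools that allows recovery up to sign, for all large $N$.

## 1 Introduction

A pooling layer filters its input and reports one number for each group of filter responses. Bruna, Szlam and LeCun (2014) asked when such a layer can be undone, and how stably. They showed that $4N$ random $\ell_1$ or $\ell_\infty$ pools determine a signal in $\mathbb R^N$ up to sign. Their lower Lipschitz bounds are minima over all configurations of the layer, and come with no estimate in terms of $N$. They also raised the regime in which the number of pools is fixed while the pools grow. We study how far their results can be improved in that regime.

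### 1.1 Max pooling

A max pool with filters $f_1,\dots,f_L$ returns $\max_i|\langle x,f_i\rangle|$. After half rectification it returns $\max(0,\max_i\langle x,f_i\rangle)$. As $L$ varies, the first expression ranges over all polyhedral seminorms. The second ranges over all nonnegative, convex, positively homogeneous, piecewise linear functions. Larger pools therefore offer more freedom of design without lengthening the representation.

### 1.2 Phase reconstruction at the threshold

For $L=1$, inverting the layer is real phase retrieval. Exactly $2N-1$ measurements are needed (Balan, Casazza and Edidin, 2006). Gaussian frames with $(2+\varepsilon)N$ vectors are stable uniformly in $N$ (Bandeira et al., 2014), but at the threshold they are exponentially unstable (Shmalo, 2026; Häggblom, 2026). Balan and Wang (2015) conjectured exponential instability for every frame of $2N-1$ vectors. We know of no published map from $\mathbb R^N/\{\pm1\}$ to $\mathbb R^{2N-1}$, of any form, with a subexponential distortion bound.

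Lower bounds on the number of quadratic measurements follow from non-embedding theorems for projective spaces (Heinosaari, Mazzarella and Wolf, 2013; Wang and Xu, 2019). We use the same obstruction, and show that it is exact for $\ell_1$ and $\ell_\infty$ pooling.

### 1.3 Invariance vs. Stability

Pooling is usually meant to discard more than a sign: a translation of an image, say, or the labeling of a point cloud. One then wants to recover the orbit of $x$ under a finite group $G$.

Max filter banks with $2N$ generic templates separate orbits (Cahill et al., 2024) and are bi-Lipschitz (Balan and Tsoukanis, 2023). The quantitative results known to us use more coordinates. For $n$ unlabeled points in $\mathbb R^d$, Dym et al. (2025) obtain injectivity with $(2n-1)d$ coordinates, and polynomial distortion with $nd$ coordinates up to logarithmic factors. The general embedding theorems of Gromov and Guth (2012) and Eriksson-Bique (2018) do not give polynomial dependence on the dimension.

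### 1.4 Contributions of this work

Our main result is that large pools remove the exponential instability at the threshold. We obtain condition number $N^{O(1)}$ from $2N-1$ pools for recovery up to sign, and from $2N$ pools for recovery modulo any group of signed permutations. We complement this with lower bounds on the number of pools, their size, and the condition number.

The construction borrows two ideas. Assigning one coordinate to each color of a colored cover goes back to work on Kolmogorov superposition (Ostrand, 1965). Repairing the near collisions of a random map is the strategy of Gromov and Guth (2012). The additional step here is a repair whose cost is polynomial in the dimension and which needs no extra coordinate.

## 2 Lipschitz Stability of Pooling Operators with Few Pools

This section states the results. They are proved in Appendix A.

Throughout, $N\ge2$ and $\|\cdot\|$ is the Euclidean norm. Given $K$ pools $\mathcal F_1,\dots,\mathcal F_K$, each with at most $L$ vectors of $\mathbb R^N$, set

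$$P_p(x)_k=\|\mathcal F_k^Tx\|_p,\qquad R_\infty(x)_k=\max\Big(0,\max_{f\in\mathcal F_k}\langle x,f\rangle\Big).$$

Every $P_\infty$ is an $R_\infty$ with pools twice as large.

Let $\mathcal B_N$ be the group of signed permutation matrices. For a subgroup $G$, put $d_G(x,y)=\min_{\gamma\in G}\|\gamma x-y\|$. The *condition number*, or distortion, of a $G$-invariant map $\Phi$ is $\kappa=B/A$, where $A$ and $B$ are the best constants in

$$A\,d_G(x,y)\le\|\Phi(x)-\Phi(y)\|\le B\,d_G(x,y).$$

Unless another group is named, $G=\{\pm I\}$.

### 2.1 Absolute value nonlinearity

The following result is our point of comparison. It is not used in the proofs.

**Proposition 2.1** (Shmalo, 2026; Häggblom, 2026). *For $K=2N-1$ pools of size one with independent standard Gaussian filters, $N^{-1}\log\kappa\to\log4$ in probability.*

### 2.2 $\ell_\infty$ Pooling

With the same number of outputs, max pooling can be exponentially better conditioned.

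**Proposition 2.2.** *For every $N\ge2$ there is a max-pooling operator $P_\infty$ with*

$$K=2N-1,\qquad L\le(16N)^{56N},\qquad \kappa\le(16N)^{116}.$$

Thus the analogue of the Balan–Wang conjecture for max pooling is false. We have not tried to optimize the exponents.

The construction also makes Whitney's embedding theorem quantitative for projective space. We give $\mathbb{RP}^{N-1}$ the metric $d_{\{\pm I\}}$ on unit vectors.

**Corollary 2.3.** *$\mathbb{RP}^{N-1}$ embeds in $\mathbb R^{2N-2}$ with distortion at most $(16N)^{117}$.*

### 2.3 Invariant Pooling Operators

One further pool is enough to impose any invariance that permutes coordinates and changes their signs.

**Proposition 2.4.** *For every $N\ge2$ and every subgroup $G\le\mathcal B_N$ there is a $G$-invariant operator $R_\infty$ with*

$$K=2N,\qquad L\le(16N)^{56N},\qquad \kappa\le(16N)^{116}$$

*with respect to $d_G$. If $-I\in G$, it coincides with the operator $P_\infty$ having the same filters.*

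The bounds do not depend on $G$. They cover cyclic translations and flips of images, permutations of a point cloud, and relabelings of a weighted graph.

### 2.4 Lower bounds

#### 2.4.1 Number of pools

Let $K_p(N)$ be the least number of pools, of any finite size, for which some $P_p$ is injective modulo sign. Let $e(N)$ be the least dimension of a Euclidean space in which $\mathbb{RP}^{N-1}$ embeds smoothly.

**Proposition 2.5.** *For $p\in\{1,\infty\}$ we have $K_p(N)\le e(N)+1$, with equality whenever $2e(N)\ge3N+2$. In particular,*

$$K_p(N)=e(N)+1=2N-O(\log N)$$

*for all large $N$, and $K_p(N)=2N-1$ when $N=2^k+1\ge9$.*

So the number of pools in Proposition 2.2 is optimal for infinitely many $N$, and is always within $O(\log N)$ of optimal, even if stability is not required.

#### 2.4.2 Pool size and conditioning

The other two parameters of Proposition 2.4 cannot be qualitatively improved, however many pools are allowed.

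**Proposition 2.6.** *Let $G$ be the group of signed permutations of determinant one. Every $G$-invariant operator $R_\infty$ that separates the orbits of $G$ satisfies*

$$L\ge2^{N-1}N!,\qquad\kappa\ge\sqrt N.$$

For the worst group, the attainable parameters with $2N$ pools are therefore $L=N^{\Theta(N)}$ and $\kappa=N^{\Theta(1)}$. For max filter banks, whose pools are single orbits, polynomial lower bounds on $\kappa$ were found for some reflection groups by Mixon and Packer (2023).

### 2.5 Encoding the switches

In both constructions, $N$ pools record the moduli of the coordinates, sorted in the case of Proposition 2.4. What remains is discrete information about signs and orderings. We describe it by a word $v=(v_1,\dots,v_m)$ and known weights $t_1,\dots,t_m\ge0$. The letter $v_l$ must be conveyed with strength comparable to $t_l$, and forgotten when $t_l=0$. The next proposition does this with $m$ real numbers.

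The *cells* of a finite family of nonzero linear forms are the connected components of the set where none of them vanishes.

**Proposition 2.7.** *Let $m\ge1$ and $\beta\ge\max(m,1024)$ be integers, and put $Q=\beta^{20}$. Let $V_1,\dots,V_m$ be disjoint finite sets, and let $\mathcal S\subseteq V_1\times\dots\times V_m$ satisfy $|\mathcal S|\le\beta^m$. There is a map $\Psi:[0,\infty)^m\times\mathcal S\to[0,\infty)^m$ with the following properties.*

*(a) If $v_k=v'_k$ whenever $t_k>0$, then $\Psi(t,v)=\Psi(t,v')$.*

*(b) Each $\Psi_l(\cdot,v)$ is continuous. Consider the nonzero forms*

$$Q(\epsilon t_i+\epsilon't_{i'})+rt_j,\qquad\epsilon,\epsilon'\in\{0,\pm1\},\quad r\in\mathbb Z,\quad|r|\le2Q,\tag{1}$$

*with arbitrary indices $i,i',j$. On each of their cells in the positive orthant, $\Psi_l(\cdot,v)$ is linear, and its coefficients have $\ell_1$ norm at most $\beta^{22}$.*

*(c) For all $t$ and all $v\ne v'$,*

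$$\|\Psi(t,v)-\Psi(t,v')\|_\infty\ge\beta^{-5}\max\{t_k:v_k\ne v'_k\}.$$

To see the difficulty, number the letters and let $\Psi_l$ be $t_l$ times the number of $v_l$. This gives (a) and (c), but the coefficients are exponentially large. A random encoding has small coefficients but produces near collisions. We show that at any given $t$, only boundedly many letters of each alphabet take part in the relevant collisions. It is enough to number those letters, in a way that varies continuously with $t$.

## 3 Conclusion

The exponential loss of stability seen in phase retrieval at the injectivity threshold is not forced by the number of outputs. Max pooling reaches that threshold with polynomial condition number, and one more pool accommodates any symmetry group of signed permutations.

These are existence results. The filters come from a probabilistic argument, the exponents are large, and we give no efficient recovery algorithm. Large pools are necessary for some groups, but we have not shown that they are necessary for $G=\{\pm I\}$. The Balan–Wang conjecture itself, which concerns $L=1$, is not decided here.

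Can $2N-1$ pools of polynomial size have polynomial condition number? Is there a version of Proposition 2.2 for $\ell_1$ pooling? Can the condition number at the threshold be bounded independently of $N$?

## A Proofs of results in Section 2

### A.1 Proof of Proposition 2.7

Put $\theta=\beta^{-5}$ and $V=\bigcup_lV_l$. When two words $v,v'$ are understood, write $\Delta F(t)=F(t,v)-F(t,v')$.

**Step 1: labels.** There is a map $H:V\to\{1,\dots,\beta^5\}$ such that all $v,v'\in\mathcal S$ satisfy

$$\#\{l:\ v_l\ne v'_l,\ H(v_l)=H(v'_l)\}\le m/2.\tag{2}$$

This is the usual random coding argument. Choose the labels independently and uniformly. Since the alphabets are disjoint, a given pair violates (2) with probability at most $2^m\beta^{-5m/2}$. The sum over the at most $\beta^{2m}$ pairs is at most $(2/\sqrt\beta)^m<1$. Fix such an $H$.

**Step 2: a linear encoding with few collisions.** For $g:V\to[0,1]^m$, define

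$$E_l(t,v)=\beta^9t_lH(v_l)+\sum_{k=1}^mt_k\,g_l(v_k).$$

The coefficients of $E_l$, and those of $\Delta E_l$, have $\ell_1$ norm at most $\beta^{14}+m\le2\beta^{14}$.

A *$j$-profile* is a vector $z\in[0,1]^m$ with $z_j=1$. It is a *grid* profile if $Qz\in\mathbb Z^m$. Given a $j$-profile $z$, call $w\in V_j$ a *$(z,\eta)$-suspect* if there are $v,v'\in\mathcal S$ with $v_j=w\ne v'_j$ and

$$|\Delta E_l(z)|\le\eta\quad\text{for at least }m/2\text{ indices }l.\tag{3}$$

Since $2\beta^{14}\cdot4/Q\le\theta$, any two $j$-profiles with $\|z-z'\|_\infty\le4/Q$ satisfy

$$w\text{ is a }(z,\eta)\text{-suspect}\ \Longrightarrow\ w\text{ is a }(z',\eta+\theta)\text{-suspect}.\tag{4}$$

*Claim. One can choose $g$ so that, for every $j$ and every grid $j$-profile $z$, there are at most $170$ $(z,4\theta)$-suspects in $V_j$.*

Take all $g_l(w)$ independent and uniform on $[0,1]$. If the claim fails at $(j,z)$, we can successively choose $85$ pairs $(v^i,u^i)\in\mathcal S^2$ such that:

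- each pair satisfies (3) with $\eta=4\theta$;
- $v^i_j$ differs from $u^i_j$ and from the $j$th letters of all words in earlier pairs.

Indeed, each pair uses only two letters of $V_j$.

Now fix $j$, $z$ and a sequence of pairs with the second property. The vector $g(v^i_j)$ does not occur in the conditions for earlier pairs. For the $i$th pair, $\Delta E_l(z)$ equals $g_l(v^i_j)$ plus terms not involving this vector. Conditionally on all other vectors, that pair therefore satisfies (3) with probability at most $2^m(8\theta)^{m/2}$.

Apply this for $i=85,84,\dots,1$. All the pairs satisfy (3) with probability at most $(2^m(8\theta)^{m/2})^{85}$.

There are $m(Q+1)^{m-1}\le\beta^{21m}$ choices of $(j,z)$, and at most $\beta^{2m}$ choices for each pair. Because $\beta\ge1024$,

$$\beta^2\cdot2\sqrt{8\theta}=\sqrt{32/\beta}\le\beta^{-1/4}.$$

The total failure probability is thus at most $\beta^{21m-85m/4}<1$. This proves the claim. Fix such a $g$.

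**Step 3: numbering the suspects.** Fix $j$, and let $\bar t$ be the vector with entries $\bar t_k=\min(t_k,t_j)$. For $w\in V_j$, let $Z(w)$ be the set of grid $j$-profiles $z$ for which $w$ is a $(z,3\theta)$-suspect. Define

$$\Omega_w(t)=\max\Big(0,\ \max_{z\in Z(w)}\big(2t_j-Q\|\bar t-t_jz\|_\infty\big)\Big),$$

with $\Omega_w=0$ if $Z(w)$ is empty. This function is continuous, and $0\le\Omega_w(t)\le2t_j$. It has two further properties.

(i) *For each $t$, at most $170$ letters $w\in V_j$ have $\Omega_w(t)>0$.* Each such letter has a profile $z_w\in Z(w)$ within $2/Q$ of $\bar t/t_j$. Fix one of these profiles, say $z$. By (4), all these letters are $(z,4\theta)$-suspects, so the claim applies.

(ii) *If $t_j>0$ and $w$ is a $(\bar t/t_j,2\theta)$-suspect, then $\Omega_w(t)\ge t_j$.* Round $\bar t/t_j$ to a grid $j$-profile within $1/Q$. By (4), that profile lies in $Z(w)$.

Order each $V_j$ linearly, and set

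$$C_j(t,v)=2\beta\sum_{w\in V_j,\ w<v_j}\Omega_w(t),\qquad\Psi_j=E_j+C_j.$$

The correction $C_j$ depends on $v$ only through $v_j$. By (i),

$$0\le C_j(t,v)\le680\beta t_j\le\beta^2t_j.\tag{5}$$

In particular, $C_j$ vanishes when $t_j=0$. Property (a), nonnegativity and continuity follow.

**Step 4: linearity on cells.** Fix $j$ and a cell of (1) in the positive orthant. On this cell, each $\bar t_k$ is identically $t_k$ or identically $t_j$.

Consider the linear forms $2t_j$ and $\pm(Q\bar t_k-rt_j)$, for all $k$ and all integers $0\le r\le Q$. The difference of any two is zero or one of the forms (1), so their order is constant on the cell. Hence each $\Omega_w$ is linear there, with coefficients of $\ell_1$ norm at most $2Q+2$.

A nonzero linear form that is nonnegative on an open set is positive on it. By (i), at most $170$ of the $\Omega_w$ are therefore nonzero on the cell. The coefficients of $\Psi_j$ have $\ell_1$ norm at most

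$$2\beta^{14}+340\beta(2Q+2)\le\beta^{22}.$$

This proves (b).

**Step 5: separation.** Let $I=\{k:v_k\ne v'_k\}$, and choose $j\in I$ with $t_j$ largest. We may assume $t_j>0$. Suppose, for a contradiction, that $\|\Delta\Psi(t)\|_\infty<\theta t_j$. For every $l$,

$$\Big|\sum_kt_k\big(g_l(v_k)-g_l(v'_k)\big)\Big|\le\sum_{k\in I}t_k\le\beta t_j.\tag{6}$$

If $H(v_l)\ne H(v'_l)$, then (5) and (6) give

$$\theta t_j>(\beta^9-\beta^2)t_l-\beta t_j,$$

so $t_l\le\beta^{-7}t_j$. This cannot hold for $l=j$, so

$$H(v_j)=H(v'_j).\tag{7}$$

By (5), it also gives $|\Delta C_l(t)|\le\theta t_j$ at every index where the labels differ. For $l\notin I$ we have $\Delta C_l(t)=0$. By (2), these two cases cover at least $m/2$ indices. At each of them, $|\Delta E_l(t)|\le2\theta t_j$.

The form $\Delta E_l$ involves only the $t_k$ with $k\in I$, and for these $\bar t_k=t_k$. Thus $v_j$ and $v'_j$ are both $(\bar t/t_j,2\theta)$-suspects. By symmetry, assume $v'_j<v_j$. Then (ii) gives

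$$\Delta C_j(t)\ge2\beta\,\Omega_{v'_j}(t)\ge2\beta t_j.$$

On the other hand, $|\Delta E_j(t)|\le\beta t_j$ by (6) and (7). Therefore $|\Delta\Psi_j(t)|\ge\beta t_j$, a contradiction. This proves (c). $\square$

### A.2 Proof of Propositions 2.2 and 2.4

Put $\beta=256N^2=(16N)^2$ and $Q=\beta^{20}$.

For $x\in\mathbb R^N$, let $a_1\ge\dots\ge a_N$ be the sorted moduli of its coordinates, and put $\delta_k=a_k-a_{k+1}$, with $a_{N+1}=0$. Choose $\pi\in\mathcal B_N$ with $x=\pi a$, and let $\sigma_k=\pi(e_1+\dots+e_k)$, where the $e_i$ are the standard basis vectors. Then

$$x=\sum_{k=1}^N\delta_k\sigma_k,\qquad\|\sigma_k\|\le\sqrt N.$$

If $\delta_k>0$, then $\sigma_k$ does not depend on the choice of $\pi$.

**Step 1: weights and words.** For Proposition 2.2, take $m=N-1$ and

$$U(x)=(|x_i|)_{i\le N},\qquad t_l=\delta_{l+1},\qquad v_l=\{\sigma_{l+1},-\sigma_{l+1}\}.$$

There are at most $2^{N-1}N!\le(2N)^{N-1}\le\beta^m$ words.

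For Proposition 2.4, take $m=N$. Choose a permutation $\rho$ with $\delta_{\rho(1)}\ge\dots\ge\delta_{\rho(N)}$, and put $\delta_{\rho(N+1)}=0$. Set

$$U(x)=(a_1+\dots+a_k)_{k\le N},\qquad t_l=\delta_{\rho(l)}-\delta_{\rho(l+1)},$$

and let $v_l$ be the $G$-orbit of the set $\{\sigma_{\rho(1)},\dots,\sigma_{\rho(l)}\}$. There are at most $2^N(N!)^2\le\beta^m$ words. If $t_l>0$, the index set $\{\rho(1),\dots,\rho(l)\}$ is determined by $x$, and $\delta_k>0$ on it.

In both cases the alphabets are disjoint, $t$ is determined by $x$, and $v_l$ is determined by $x$ whenever $t_l>0$. By Proposition 2.7(a),

$$\psi(x)=\Psi(t,v)$$

is well defined. It is $G$-invariant, because replacing $\pi$ by $\gamma\pi$ with $\gamma\in G$ changes neither $t$ nor $v$.

Each choice of $\pi$, or of $(\pi,\rho)$ in the second case, is valid on a closed polyhedral cone. These finitely many cones cover $\mathbb R^N$. On each, $v$ is constant and $t$ is the restriction of a surjective linear map $\mathbb R^N\to\mathbb R^m$. Hence $\psi$ is continuous.

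**Step 2: signals with the same moduli.** We show that

$$U(x)=U(y)\ \Longrightarrow\ d_G(x,y)\le\beta^7\|\psi(x)-\psi(y)\|.\tag{8}$$

The two signals have the same $\delta$ and $t$. Use primes for the data of $y$, and let $\mu$ be the largest $t_l$ with $v_l\ne v'_l$, or $0$ if there is none.

In the first case, $y=Dx$ for a diagonal sign matrix $D$, and we take $\pi'=D\pi$. Let $k_0$ be the largest index such that $\sigma'_{k_0}=\epsilon\sigma_{k_0}$ for some sign $\epsilon$. The index $1$ qualifies, so $k_0$ exists. Restricting to smaller supports gives $\sigma'_k=\epsilon\sigma_k$ for $k\le k_0$. For $k>k_0$ we have $\delta_k\le\mu$. Thus $\|\epsilon x-y\|\le2N^{3/2}\mu$.

In the second case, use the same $\rho$ for both signals. Let $l_0$ be the largest index with $v_{l_0}=v'_{l_0}$, or $0$ if there is none. Signed permutations preserve support sizes, so some $\gamma\in G$ satisfies $\gamma\sigma_{\rho(l)}=\sigma'_{\rho(l)}$ for all $l\le l_0$. For $l>l_0$ we have $\delta_{\rho(l)}=\sum_{i\ge l}t_i\le N\mu$. Thus $\|\gamma x-y\|\le2N^{5/2}\mu$.

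In either case $d_G(x,y)\le\beta^2\mu$, and Proposition 2.7(c) gives (8).

**Step 3: making the coordinates convex.** We use the standard device of adding absolute values of linear forms to a piecewise linear function. What matters is that polynomially many forms suffice.

Let $\mathcal A$ be the set of nonzero forms

$$Q(\alpha+\alpha')+r\alpha'',\qquad r\in\mathbb Z,\quad|r|\le2Q,$$

where each of $\alpha,\alpha',\alpha''$ is a sum of four terms from $\{0,\pm x_1,\dots,\pm x_N\}$, with repetition allowed. This set is invariant under $\mathcal B_N$, and

$$|\mathcal A|\le(2N+1)^{12}(4Q+1)\le\beta^{27}.$$

The walls of the cones in Step 1 are zero sets of forms in $\mathcal A$. So each cell of $\mathcal A$ lies in the interior of one cone. On that cone every $t_l$ is a sum of four terms as above. Since the linear map $x\mapsto t$ is surjective, each form (1) pulls back to a member of $\mathcal A$.

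By Proposition 2.7(b), each $\psi_l$ is therefore linear on every cell of $\mathcal A$, with gradient of norm at most $\Lambda=4\beta^{22}$. Define

$$W(x)=\sum_{h\in\mathcal A}\frac{|h(x)|}{\|h\|},\qquad\varphi_l=\psi_l+\Lambda W.$$

To see that $\varphi_l$ is convex, consider a segment with endpoints in cells that crosses the distinct hyperplanes one at a time. Let $u$ be its unit direction, and let $n$ be a unit normal at a crossing. By continuity, the gradient of $\psi_l$ changes there by a multiple of $n$, of norm at most $2\Lambda$. So the slope of $\psi_l$ drops by at most $2\Lambda|\langle n,u\rangle|$, while the slope of $\Lambda W$ rises by at least this amount. Thus $\varphi_l$ is convex on the segment. Such segments are dense among all segments, so $\varphi_l$ is convex.

It follows that $\varphi_l$ is the maximum of its linear pieces. Their number is at most the number of cells, which is at most

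$$(|\mathcal A|+1)^N\le\beta^{28N}=(16N)^{56N}.$$

As $\varphi_l\ge0$, it is the output of a rectified max pool. It is $G$-invariant. If $-I\in G$ it is even, and equals the maximum of the absolute values of the same pieces.

The map $\varphi=(\varphi_l)_{l\le m}$ has Lipschitz constant at most

$$\sqrt N\,\Lambda(1+|\mathcal A|)\le\lambda:=\beta^{50}.$$

If $U(x)=U(y)$, then $y\in\mathcal B_Nx$ and so $W(x)=W(y)$. Hence (8) also holds with $\varphi$ in place of $\psi$.

**Step 4: the layer.** Set

$$\Phi(x)=(\lambda U(x),\varphi(x))\in\mathbb R^{N+m}.$$

In the first case, each $U_i$ is a max pool with one filter. In the second, $U_k$ is the maximum of $\langle x,\sigma\rangle$ over the vectors $\sigma\in\{0,\pm1\}^N$ with $k$ nonzero entries. So $\Phi$ is a $G$-invariant pooling operator of the required type, with the stated $K$ and $L$.

The map $U$ is $N$-Lipschitz. By invariance,

$$\|\Phi(x)-\Phi(y)\|\le(N+1)\lambda\,d_G(x,y).$$

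For the lower bound, let $s=\|\Phi(x)-\Phi(y)\|$. There is a vector $y'$ with

$$U(y')=U(x),\qquad\|y-y'\|\le2\|U(x)-U(y)\|\le2s/\lambda.$$

In the first case, give the moduli of $x$ the signs of $y$, choosing either sign at zero entries. In the second, write $y=\pi a(y)$ and take $y'=\pi a(x)$. The bound then holds because $a_k=U_k-U_{k-1}$, with $U_0=0$.

Now $\|\varphi(x)-\varphi(y')\|\le s+\lambda\|y-y'\|\le3s$. Applying (8) to $x$ and $y'$ gives

$$d_G(x,y)\le3\beta^7s+2s/\lambda\le4\beta^7s.$$

Therefore $\kappa\le4(N+1)\beta^{57}\le\beta^{58}=(16N)^{116}$. $\square$

### A.3 Proof of Corollary 2.3

Let $\Phi$ be the operator constructed for Proposition 2.2, and send a unit vector $u$ to $\Phi(u/\|u\|_1)$. The first $N$ coordinates sum to $\lambda$, so the image lies in an affine space of dimension $2N-2$.

The map $u\mapsto u/\|u\|_1$ on the unit sphere is odd, and both it and its inverse are $2\sqrt N$-Lipschitz. The distortion is thus at most $4N\kappa\le(16N)^{117}$. $\square$

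### A.4 Proof of Proposition 2.5

Write $e=e(N)$, and let $\nu$ be the uniform probability measure on the unit sphere.

**Upper bound.** View a smooth embedding of $\mathbb{RP}^{N-1}$ in $\mathbb R^e$ as an even map $\chi$ on the sphere. By compactness it is bi-Lipschitz modulo sign. For unit $u$ and $r\ge0$, define

$$F(ru)=(r,r\chi(u))\in\mathbb R^{e+1}.$$

For $r\ge r'$ and $G=\{\pm I\}$,

$$d_G(ru,r'u')\le(r-r')+r'd_G(u,u'),$$

$$r'\|\chi(u)-\chi(u')\|\le\|r\chi(u)-r'\chi(u')\|+(r-r')\max\|\chi\|.$$

So $F$ has a positive lower Lipschitz bound.

Every smooth even function on the sphere has the form $x\mapsto\int|\langle x,u\rangle|q(u)\,d\nu(u)$ with $q$ continuous (Schneider, 2014, §3.5). This represents each coordinate of $F$, and the first coordinate has constant positive density. Add a large multiple of the first coordinate to the others. This invertible linear change makes every density positive.

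We now discretize in the Lipschitz norm, as in Cahill et al. (2026, Theorem 13). Partition the sphere into finitely many measurable sets $X_i$ of diameter at most $\varepsilon$. Choose $u_i\in X_i$ and put $f_i=u_i\int_{X_i}q\,d\nu$. At almost every $x$, the gradient of $\sum_i|\langle x,f_i\rangle|$ differs from that of the integral by at most

$$\|q\|_\infty\Big(\varepsilon+2\nu\{u:|\langle x,u\rangle|\le\varepsilon\|x\|\}\Big).$$

This tends to zero uniformly in $x\ne0$. The error is even, so its Lipschitz constant for $d_G$ also tends to zero.

For small $\varepsilon$ we obtain an operator $P_1$ with $e+1$ pools that is injective modulo sign. As Bruna et al. (2014) observed, an $\ell_1$ pool is a max pool with filters $\sum_i\pm f_i$. Hence $K_\infty(N)\le K_1(N)\le e+1$.

**Lower bound.** Suppose $P_p$ has $K$ pools and is injective modulo sign. By homogeneity, $u\mapsto P_p(u)/\|P_p(u)\|_1$ is a continuous injection of $\mathbb{RP}^{N-1}$ into a simplex of dimension $K-1$.

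By Haefliger's theorem (1962), a closed smooth $n$-manifold that embeds topologically in $\mathbb R^d$, with $2d\ge3(n+1)$, also embeds smoothly in $\mathbb R^d$. If $K\le e$ and $2e\ge3N+2$, this applies with $d=e-1$ and contradicts the definition of $e$.

**Values of $e$.** Whitney's theorem gives $e\le2N-2$. Equality holds when $N-1$ is a power of two (Milnor and Stasheff, 1974, §11). For such $N\ge9$, the condition $2e\ge3N+2$ holds.

Davis (1984) proved that $\mathbb{RP}^{2(n+\alpha(n)-1)}$ does not immerse in $\mathbb R^{4n-2\alpha(n)}$, where $\alpha(n)$ counts the ones in the binary expansion of $n$. For large $N$, take $n=\lfloor(N-1)/2\rfloor-\lceil\log_2N\rceil$. This projective space is then contained in $\mathbb{RP}^{N-1}$, so $e\ge2N-O(\log N)$. In particular, $2e\ge3N+2$ for all large $N$. $\square$

### A.5 Proof of Proposition 2.6

Call a vector *singular* if it has a zero coordinate or two coordinates of equal modulus. A singular vector is fixed by a signed permutation of determinant $-1$, so its orbits under $G$ and $\mathcal B_N$ coincide. A nonsingular vector has trivial stabilizer in $\mathcal B_N$.

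The $k$th output of $R_\infty$ is the support function of $\operatorname{conv}(\{0\}\cup\mathcal F_k)$. This polytope is therefore $G$-invariant, and so is its vertex set.

If all vertices of all these polytopes were singular, then $R_\infty$ would be $\mathcal B_N$-invariant. It would not separate $(1,2,\dots,N)$ from $(-1,2,\dots,N)$, although they lie in different $G$-orbits. So some pool contains the whole $G$-orbit of a nonsingular vertex, and $L\ge|G|=2^{N-1}N!$.

For the condition number, take $x=(1,\dots,1)$ and $y=(1,\dots,1,0)$, so that $d_G(x,y)=1$. Both are singular, so $R_\infty$ is constant on each of their $\mathcal B_N$-orbits. The vector $y$ is the midpoint of two points of $\mathcal B_Nx$, and $(1-1/N)x$ is an average of points of $\mathcal B_Ny$. Convexity and homogeneity give

$$(1-1/N)R_\infty(x)_k\le R_\infty(y)_k\le R_\infty(x)_k$$

for every $k$. Since $R_\infty(0)=0$ and $d_G(x,0)=\sqrt N$,

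$$A\le\|R_\infty(x)-R_\infty(y)\|\le\frac{\|R_\infty(x)\|}{N}\le\frac{B}{\sqrt N}.\qquad\square$$
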